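# A Hamiltonian criterion and the exact cost of chaotic synchronization by modulated coupling in networks of memristive neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the least coupling that synchronizes a network of identical chaotic units interacting through one variable, when the common gain may vary in time, change sign and depend on the synchronous trajectory. Suppose that, on one time interval, the conservative part of the error field has a positive definite Hamiltonian and the internal variables are controllable and observable through the coupled one. We prove that one scalar gain can then assign the transition matrices of all Laplacian modes simultaneously and exactly, up to their determinants. Suppose such an interval occurs on the compact support of an ergodic measure. Then, along almost every trajectory and on any directed network with a spanning tree, the least mean absolute gain that gives the linearized errors the decay rate $\kappa$ is exactly $\max(0,\delta+n\kappa)/\nu_*$. Here $n$ is the dimension of a unit, $\delta$ its mean divergence, and $\nu_*$ the least real part of a nonzero Laplacian eigenvalue. Under these hypotheses, dissipative chaos is therefore synchronized at zero mean cost. Under uniform hypotheses, a sampled feedback synchronizes the full nonlinear network locally. We verify the interval condition for the 5D memristive Hindmarsh–Rose neuron at its standard parameters, along every trajectory with $|x|\le4.5$ and for every memristor strength $m\in[0,1]$ but one. For a drive–response pair of these neurons, we obtain synchronization from every response state whose initial voltage differs from that of the drive.

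**Keywords:** memristive neurons, chaos, synchronization, Hamiltonian function, coupling cost, master stability function

## 1. Introduction

Coupled chaotic neurons can come to share one trajectory, although each of them amplifies small differences in its own state. Two basic questions are when this is possible and how much coupling it takes. The standard answers use Lyapunov exponents. If all variables are coupled equally, the gain must exceed the largest exponent divided by the smallest nonzero Laplacian eigenvalue [1]. If one variable is coupled, as in a gap junction, the master stability function [2] may be negative only on a bounded interval. Networks with a large eigenratio then synchronize at no constant gain [3]. The global theorems for neurons in [4,5] need strong coupling and contracting internal variables, which a bistable memristor does not provide.

A second approach is energetic. One splits the vector field into conservative and dissipative parts and studies a Hamiltonian of the conservative part [6,7]. Babaeian and Yamakou [8] did this for two Hindmarsh–Rose (HR) neurons with electromagnetic induction and a switchable memristive autapse [9]. On numerical evidence, they proposed the synchronization Hamiltonian as a stability certificate and as a measure of the cost of synchrony. Their Lyapunov theorems concern the linearized pair and require a matrix to be positive definite, which fails at their standard parameters (its entry $r(1-s/2)$ is negative for $s=5.2$). They left open networks, global nonlinear results and energy-shaping control. A sequel [10] treats adaptive control acting on every response variable.

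The cost of synchrony has also been studied as a coupling budget [11]. State-dependent or intermittent coupling can enlarge the stable range [12,13,14], and Zhang and Strogatz [15] showed that temporal networks can synchronize below the budget of every static one. To our knowledge, the least possible budget for one-variable coupling has not been determined.

We determine it here under a Hamiltonian hypothesis, and find that the two parts of the Helmholtz splitting have separate roles. A definite Hamiltonian of the *conservative* part does not certify stability. Together with controllability and observability on one time interval, it certifies that the error dynamics can be reshaped at will (Theorem 3.3). The *dissipative* part then fixes the price. The least mean absolute gain for the linearized decay rate $\kappa$ is

$$\frac{\max(0,\ \delta+n\kappa)}{\nu_*}$$

(Theorem 3.4). Neither the largest Lyapunov exponent nor the eigenratio appears. The optimal gain is bounded, and it is constant outside a set of times of density zero. On that set it takes both signs, may be large, and is computed from the model and the reference trajectory.

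Two earlier ideas enter the proofs. Conjugation by strong pulses, with a sign condition that permits reversal, follows Jurdjevic and Kupka [16]. Equalizing Lyapunov exponents by rare rotations goes back to Millionshchikov's rotation method; see [17,18]. There the rotations may be inserted freely, whereas here they must be produced exactly, in all network modes at once, by one scalar gain. For one mode with constant coefficients, stabilization by such a gain is an instance of Brockett's problem [19,20]. Our subject is the chaotic, many-mode problem and its optimal cost.

The paper is organized as follows. Section 2 sets up the model. Section 3 proves the shaping theorem, the cost formula and a local nonlinear version. Section 4 applies them to memristive neurons and discusses the hypotheses. Section 5 concludes.

## 2. Mathematical model and dynamics

Consider $N\ge2$ identical units $X_i=(x_i,w_i)\in\mathbb R\times\mathbb R^{n-1}$, $n\ge2$, governed by

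$$\dot X_i=\mathbf F(X_i)-g(t)\sum_{j}\mathcal L_{ij}EX_j,\qquad E=\operatorname{diag}(1,0,\dots,0).\tag{1}$$

The real, locally integrable function $g$ is the *gain*. The matrix $\mathcal L$ is the Laplacian of a directed graph with nonnegative weights and a spanning tree. Thus $0$ is a simple eigenvalue, and the other eigenvalues have positive real parts, the least of which is $\nu_*$. Let $\pi$ be the left null vector with $\sum\pi_i=1$. The errors are $e_i=X_i-\bar X$, where $\bar X=\sum\pi_jX_j$.

We write $\varphi_t$ for the flow of one unit and work on a compact forward-invariant set $K$. To allow switching, we assume throughout:

**(R)** $\mathbf F$ is locally Lipschitz and is $C^1$ outside a closed set $\Sigma$, in which every trajectory in $K$ spends zero time.

By dominated convergence, $A_X(t)=D\mathbf F(\varphi_tX)$ then depends continuously on $X\in K$ in $L^1_{\rm loc}$.

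Our main example is the neuron of [8] at its standard parameters:

$$\begin{aligned}\dot x&=y-x^3+3x^2+(0.261+0.174u^2+0.7\phi)x+0.8,\\ \dot y&=1-5x^2-y,\\ \dot u&=-u+m(|u+1|-|u-1|)+x,\\ \dot\phi&=x-q\phi,\qquad q=0.005.\end{aligned}\tag{2}$$

The fifth variable of [8] is a stable linear filter of $x$ that does not feed back. It synchronizes whenever $x$ does, so we omit it and take $n=4$, $\Sigma=\{|u|=1\}$.

Linearizing (1) along a synchronous trajectory gives one *mode* for each nonzero eigenvalue $\nu$ of $\mathcal L$:

$$\dot e=(A(t)-\nu g(t)E)e,\qquad A=\begin{pmatrix}a&b^{\mathsf T}\\ c&D\end{pmatrix}.\tag{3}$$

Its transition matrix is denoted by $\Phi^g_\nu$, and by $\Phi$ when $g=0$. Let $\Lambda[g]$ be the upper exponential growth rate of the transition operator of the whole linearized error system. The *cost of synchronization at rate* $\kappa>0$ is

$$\mathcal C(\kappa)=\inf\Big\{\limsup_{t\to\infty}\frac1t\int_0^t|g|\ :\ \Lambda[g]\le-\kappa\Big\}.$$

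## 3. Synchronization and its Hamiltonian

### 3.1. Definite Hamiltonians and shaping of the error dynamics

Split the right-hand side of (3), with $e=(e_x,e_w)$, as

$$F_c=(b\cdot e_w,\ c\,e_x),\qquad F_d=((a-\nu g)e_x,\ De_w).$$

The field $F_c$ is divergence-free. When $D$ is diagonal and $\nu$ is real, $F_d$ is curl-free, and this is the Helmholtz splitting used in [8]. Our proofs allow any $D$.

A *synchronization Hamiltonian* at time $t$ is a solution of $\nabla H\cdot F_c=0$. We call it *definite* if it is a positive definite quadratic form. The particular solution chosen in [8] is not definite, but another solution may be.

**Lemma 3.1 (Existence of a definite Hamiltonian).** *If $c\ne0$, a definite Hamiltonian exists if and only if $\omega^2:=-b\cdot c>0$.*

*Proof.* If $\omega^2>0$, the form

$$H=\omega^2e_x^2+(b\cdot e_w)^2+|e_w+\omega^{-2}(b\cdot e_w)c|^2$$

is positive definite and constant along $F_c$. If $b\cdot c\ge0$, the orbit of $F_c$ through $(1,0)$ has $e_x\ge1$ and $e_w=c\int e_x$, so it is unbounded. ∎

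**Definition 3.2 (Hamiltonian window).** Let $J$ be a compact interval on which $b,c$ are continuous. Let $\Psi$ be the fundamental matrix of $D-aI$ that equals $I$ at the left end of $J$, and put $\beta=\Psi^{\mathsf T}b$, $\chi=\Psi^{-1}c$. We call $J$ *nondegenerate* if, on every subinterval, the values of $\beta$ span $\mathbb R^{n-1}$ and so do those of $\chi$. It is a *Hamiltonian window* if in addition a definite Hamiltonian exists at each $t\in J$.

Nondegeneracy is the usual observability and controllability of the internal variables through $x$. All intervals are understood to have positive length.

Let $\mathcal N$ be a finite set of numbers with $\operatorname{Re}\nu>0$ and $\operatorname{Im}\nu\ge0$; conjugate modes need no separate treatment. Put $\mathbb K_\nu=\mathbb R$ for real $\nu$ and $\mathbb K_\nu=\mathbb C$ otherwise, and let $\mathcal G=\prod_{\nu\in\mathcal N}SL_n(\mathbb K_\nu)$.

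**Theorem 3.3 (Simultaneous shaping of all modes).** *Let $J$ be a nondegenerate interval on which $b\cdot c$ does not vanish. The following are equivalent.*

*(a) $J$ is a Hamiltonian window.*

*(b) For every subinterval $J'$, every $\mathcal N$ and every $M\in\mathcal G$, there is a smooth gain, supported inside $J'$ and with $\int g=0$, such that*

$$\Phi^g_\nu(J')=\Phi(J')M_\nu\qquad\text{for all }\nu\in\mathcal N.$$

*Moreover, if (a) holds, then for each $\mathcal N$ and each compact set of targets there are $\bar g,\eta>0$ with the following property. All these targets are attained on $J$ with $|g|\le\bar g$, even after $A$ is replaced by any $A'$ with $\|A'-A\|_{L^1(J)}\le\eta$.*

*Proof.* Write $g=\dot\Gamma$, with $\Gamma$ supported inside the interval, and define

$$U(p)=\begin{pmatrix}0&p^{\mathsf T}\\0&0\end{pmatrix},\qquad W(p)=\begin{pmatrix}0&0\\p&0\end{pmatrix}.$$

The substitution $e=e^{\int a}\,e^{-\nu\Gamma E}\operatorname{diag}(1,\Psi)\,\xi$ turns (3) into

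$$\dot\xi=\big(e^{\nu\Gamma}U(\beta)+e^{-\nu\Gamma}W(\chi)\big)\xi,\qquad\beta\cdot\chi=b\cdot c.\tag{4}$$

At the ends of the interval the substitution does not depend on $\Gamma$. Hence (b) says that the transition matrices of (4) fill $\mathcal G$.

Suppose (a) fails, so that $b\cdot c>0$ on $J$. Choose $J'=[t_0,t_1]$ so short that $\beta(t)\cdot\chi(s)>0$ for all $s,t\in J'$. For real $\nu$, the solution starting at $(1,0)$ satisfies

$$\dot\xi_1(t)=e^{\nu\Gamma(t)}\int_{t_0}^t\beta(t)\cdot\chi(s)\,e^{-\nu\Gamma(s)}\xi_1(s)\,ds.$$

Thus $\xi_1\ge1$ for every $\Gamma$, and (b) fails.

Now assume (a). Subintervals are again windows, so it suffices to treat $J$. Let $Z$ be a closed unit ball in a Euclidean space. A *family* is a uniformly bounded map $z\mapsto\Gamma_z$ that is continuous from $Z$ to $L^1(J)$. Its transition matrices depend continuously on $z$. Steps 1–4 show that these matrices can approximate any continuous map $Z\to\mathcal G$ uniformly.

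Call the modes with a common real part $r$ a *level*. After enlarging $\mathcal N$, we may write a level as $\nu_j=r+\mathrm i\theta_j$ with $0=\theta_0<\dots<\theta_l$. In Steps 1–3 we fix a level and ignore all higher ones.

*Step 1: pulses of either sign.* The point $\zeta^0=(1,0,\dots,0)$ is interior to the convex cone generated in $\mathbb R\times\mathbb C^l$ by the curve $\gamma\mapsto(e^{\mathrm i\theta_j\gamma})_j$. Otherwise a separating functional would give a nonzero, nonnegative trigonometric polynomial with nonpositive mean. Barycentric coordinates in a small simplex around $\zeta^0$ therefore give numbers $\gamma_1,\dots,\gamma_k$ and continuous weights $\ell_i(\zeta)\ge0$ with

$$\sum_i\ell_i(\zeta)e^{\mathrm i\theta_j\gamma_i}=\zeta_j\qquad(0\le j\le l,\ \zeta\text{ near }\zeta^0).$$

Fix a time $t$, and put $U=U(\beta(t))/\omega(t)$ and $W=W(\chi(t))/\omega(t)$. Starting at $t$, hold $\Gamma$ successively at the values $R+\gamma_i$ for the durations $\omega(t)^{-1}\ell_i(\zeta)e^{-r(R+\gamma_i)}$. Let $R\to\infty$ along a sequence on which every $e^{\mathrm i\theta_jR}\to1$.

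The total duration tends to zero. By (4), the transition matrix of mode $\nu_j$ tends to $e^{\zeta_jU}$, and those of the lower levels tend to $I$, uniformly in $\zeta$. Replacing $\Gamma$ by $-\Gamma$ gives $e^{\zeta_jW}$ instead.

The Hamiltonian hypothesis enters through the identity

$$(e^Ue^W)^6=I.\tag{5}$$

Indeed, in the basis $(1,0)$, $(0,\chi/\omega)$ of an invariant plane, $e^Ue^W$ is $\left(\begin{smallmatrix}0&-1\\1&1\end{smallmatrix}\right)$, which has order six. Both $U$ and $W$ vanish on the complementary subspace $\{(0,p):\beta\cdot p=0\}$.

Apply twelve pulses following the word (5). Use $\zeta^0+\sigma$ for its leftmost letter, $\zeta^0+\tau$ for its rightmost letter, and $\zeta^0$ for the others. In the limit, mode $\nu_j$ receives

$$e^{\sigma_jU}e^{\tau_jW}.$$

For $j=0$ this follows from (5), and for $j>0$ the ten middle factors equal $I$. The vectors $\sigma,\tau\in\mathbb R\times\mathbb C^l$ are small but otherwise arbitrary.

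*Step 2: averaging.* Let $v_j(z,t)$ and $v'_j(z,t)$ be continuous $\mathbb K_{\nu_j}$-valued functions on $Z\times J'$, where $J'$ is any subinterval. Divide $J'$ into steps of length $h$. At the start of each step apply Step 1 with

$$\sigma_j=h\omega(v_j-1),\qquad\tau_j=h\omega(v_j'-1),$$

and set $\Gamma=0$ for the rest of the step. As $R\to\infty$, the transition matrix of mode $\nu_j$ over the step becomes $I+h(v_jU(\beta)+v_j'W(\chi))+o(h)$. Letting $h\to0$ afterwards, we approximate the flow of

$$\dot\xi=(v_jU(\beta)+v'_jW(\chi))\xi$$

uniformly in $z$. The lower levels approximate their free evolution, that is, the evolution with $\Gamma=0$.

If $v_j'=0$, this flow has transition matrix $I+U(\int_{J'}v_j\beta)$. By nondegeneracy, $G=\int_{J'}\beta\beta^{\mathsf T}$ is invertible. The choice $v_j=\beta^{\mathsf T}G^{-1}p_j(z)$ therefore gives $I+U(p_j(z))$ for any continuous vectors $p_j(z)$. In the same way we obtain $I+W(p_j(z))$.

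*Step 3: one level.* Every continuous map $M:Z\to SL_n(\mathbb K)$ is a finite product of maps of these two forms. To see this, write

$$M(z)=M(0)\prod_{i=1}^kM\big(\tfrac{i-1}kz\big)^{-1}M\big(\tfrac ikz\big).$$

For large $k$ the variable factors are close to $I$. Gaussian elimination and Whitehead's formula for $\operatorname{diag}(\lambda,\lambda^{-1})$ express them as products of elementary matrices with continuous entries. The constant $M(0)$ is also a product of elementary matrices. Finally, for distinct $i,j>1$, the elementary matrix $I+sE_{ij}$ is the commutator of $I+sE_{i1}$ and $I+E_{1j}$.

Insert identity factors so that all modes of the level use the same sequence of forms, and apply Step 2 on one subinterval per factor. Thus, on any subinterval of $J$, one level can approximate arbitrary continuous targets while the lower levels approximate their free evolution.

*Step 4: all levels.* Divide $J$ into one subinterval per level and treat the levels in increasing order of real part. When the turn of $\nu$ comes, the earlier controls have produced some continuous transition matrix $P_\nu(z)$. Let $Q$ be the free transition matrix over the part of $J$ after the current subinterval. To approximate a target $M_\nu(z)$, apply Step 3 with the target $Q^{-1}M_\nu(z)P_\nu(z)^{-1}$. The later controls can be chosen to disturb this mode by arbitrarily little. This proves the approximation claim.

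*Step 5: exactness.* Let $z\mapsto M(z)$ be the restriction to $Z$ of a chart of $\mathcal G$ centered at a given target. By Step 4, choose a family for which

$$z\mapsto\big(\Phi(J)^{-1}\Phi_\nu^{g_z}(J)\big)_\nu\tag{6}$$

is uniformly close to $M(z)$. The family is bounded and is compact in $L^1$. We may therefore cut it off near the endpoints and mollify it without losing this closeness. The gains $g_z=\dot\Gamma_z$ are then smooth and uniformly bounded.

Since $\int g_z=0$, the map (6) takes values in $\mathcal G$ for any matrix function $A'$ in place of $A$. If $A'$ is close to $A$ in $L^1$, then in the chart (6) moves no point of $Z$ by more than $1/2$. By Brouwer's theorem its image contains $M(\frac12Z)$. This proves (b). Covering a compact set of targets by finitely many such sets proves the last assertion. ∎

### 3.2. The exact cost of synchronization

**Theorem 3.4 (Cost formula).** *Assume (R). Let $\mu$ be an ergodic invariant probability measure on $K$, and put $\delta=\int\operatorname{div}\mathbf F\,d\mu$. Suppose that some trajectory in the support of $\mu$ has a Hamiltonian window. Fix a network with a spanning tree. Then the following hold along $\mu$-almost every trajectory.*

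*(a) For every $g_0\ge0$ there is a bounded gain, equal to $g_0$ outside a set of times of density zero, for which all Lyapunov exponents of each mode $\nu$ equal*

$$\lambda_\nu=\frac{\delta-g_0\operatorname{Re}\nu}{n}.$$

*(b) For every $\kappa>0$,*

$$\mathcal C(\kappa)=\frac{\max(0,\ \delta+n\kappa)}{\nu_*},\tag{7}$$

*and the infimum is attained.*

*Proof.* Write $\operatorname{cond}P=\|P\|\,\|P^{-1}\|$. We use the following elementary fact.

**Lemma 3.5 (Balancing).** *For invertible real (respectively complex) matrices $B,P$, there is $Q$ in $SO(n)$ (respectively $SU(n)$) with*

$$\operatorname{cond}(BQP)\le\max(\operatorname{cond}B,\operatorname{cond}P).$$

Indeed, let $b_1\ge\dots\ge b_n$ and $p_1\ge\dots\ge p_n$ be the singular values. By the singular value decompositions, $Q$ can be chosen so that $BQP$ has singular values $b_ip_{n+1-i}$. A diagonal unitary factor fixes $\det Q$ without changing them. For $i<j$, the ratio of the $i$th of these products to the $j$th lies between $1/\operatorname{cond}P$ and $\operatorname{cond}B$. This proves the lemma.

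After a time shift, the window is $J=[0,\ell]$ and belongs to a point $X^0\in\operatorname{supp}\mu$. Let $\bar A$ bound $\|D\mathbf F\|$ on $K\setminus\Sigma$. Apply Theorem 3.3 to the nonzero eigenvalues of $\mathcal L$, with the compact set of targets $\|M_\nu\|\le e^{2\ell\bar A}$.

We obtain a bound $\bar g$ and a relative neighborhood $O$ of $X^0$ in $K$ with the following property. Whenever the trajectory is in $O$, a gain bounded by $\bar g$ can give the modes, over the next $\ell$ time units, the transition matrices

$$(\det\Phi)^{1/n}Q_\nu,\tag{8}$$

with arbitrary $Q_\nu$ in $SO(n)$ or $SU(n)$, according to whether $\nu$ is real.

Since $\mu(O)>0$, almost every trajectory visits $O$ with positive frequency. Each large time $t$ is thus followed by a visit within time $o(t)$. Choose visits $t_k$ successively, with $t_{k+1}$ shortly after $t_k+\ell+k$. Then $t_{k+1}-t_k\to\infty$ and $t_{k+1}/t_k\to1$.

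Put $g=g_0$ outside the intervals $[t_k,t_k+\ell]$, whose union has density zero. On the $k$th interval use (8), with $Q_\nu$ given by Lemma 3.5. Here $P$ is the transition matrix of mode $\nu$ up to $t_k$, and $B$ is its transition matrix from $t_k+\ell$ to $t_{k+1}$. With $t_0=0$, induction gives

$$\log\operatorname{cond}\Phi^g_\nu(t_k)\le C\max_{j<k}(t_{j+1}-t_j)=o(t_k).\tag{9}$$

Since $g$ is bounded, $\log\operatorname{cond}\Phi^g_\nu(t)=o(t)$ at all times. Liouville's formula and the ergodic theorem give

$$\log|\det\Phi^g_\nu(t)|=\delta t-\operatorname{Re}\nu\int_0^tg+o(t).\tag{10}$$

So every singular value of $\Phi^g_\nu(t)$ equals $e^{\lambda_\nu t+o(t)}$, which proves (a).

In a Jordan block of $\mathcal L$, each component solves (3) forced by a bounded multiple of the preceding one. We have $\|\Phi^g_\nu(t)\Phi^g_\nu(s)^{-1}\|\le e^{\lambda_\nu(t-s)+o(t)}$ uniformly for $0\le s\le t$. Variation of constants therefore shows that the block has the same exponent, and $\Lambda[g]=(\delta-g_0\nu_*)/n$. Taking $g_0$ equal to the right-hand side of (7) gives the upper bound and its attainment.

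For the lower bound, let $g$ be any gain with $\Lambda[g]\le-\kappa$, and take $\nu$ with real part $\nu_*$. Equation (10) holds for this gain too, and $|\det\Phi^g_\nu|\le\|\Phi^g_\nu\|^n$. Hence

$$\liminf_{t\to\infty}\frac1t\int_0^tg\ge\frac{\delta+n\kappa}{\nu_*}.\qquad∎$$

**Remark 1 (Zero cost).** If $\delta<0$, every rate $\kappa\le|\delta|/n$ is obtained at zero cost, whatever the largest Lyapunov exponent. If $\mu$ describes the time averages of a set of bounded orbits of positive volume, then $\delta\le0$. Otherwise the volume of some set that stays bounded would grow without limit; compare [21]. For such a measure satisfying the hypotheses of Theorem 3.4, exponential synchronization therefore has arbitrarily small cost.

**Remark 2 (A rate identity that certifies stability).** For the gain in (a) and real $\nu$, put $H(t,e)=|\det\Phi^g_\nu(t)|^{2/n}\,|\Phi^g_\nu(t)^{-1}e|^2$. By (9), this form lies between $e^{-o(t)}|e|^2$ and $e^{o(t)}|e|^2$. Along (3) it satisfies exactly

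$$\dot H=\tfrac2n(\operatorname{div}F_d)\,H.$$

After shaping, the mean dissipation rate is thus also the Lyapunov exponent.

**Remark 3 (Passive coupling).** Suppose the remaining variables can be coupled through a second conductance. Write $g^\pm=\max(\pm g,0)$. Then $gE$ can be replaced by the positive semidefinite matrix $g^+E+g^-(I-E)=gE+g^-I$. The term $g^-I$ multiplies each mode by a scalar of modulus $e^{o(t)}$. The exponents in (a) are then obtained with nonnegative conductances only, and the second one has zero mean.

### 3.3. Local synchronization of the full nonlinear network

Put $\delta_T(X)=T^{-1}\int_0^T\operatorname{div}\mathbf F(\varphi_tX)\,dt$.

**Theorem 3.6 (Sampled feedback).** *Assume (R), and suppose that every trajectory in $K$ has a Hamiltonian window. Fix a network with a spanning tree, $g_0\ge0$ and $\varepsilon>0$. There are an arbitrarily large $T$, a norm $\|\cdot\|$ on the errors, a radius $\varrho>0$, and finitely many bounded waveforms on $[0,T]$ with $\int_0^T|g-g_0|\le\varepsilon T$, such that the following holds. If $\bar X(0)\in K$ and $\|e(0)\|\le\varrho$, then one of these waveforms, selected from $\bar X(0)$ alone, gives the solution of (1) the bound*

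$$\|e(T)\|\le\exp\Big\{T\Big(\frac{\delta_T(\bar X(0))-g_0\nu_*}{n}+\varepsilon\Big)\Big\}\|e(0)\|.\tag{11}$$

*Suppose also that $g_0\nu_*>\delta'+n\kappa$ with $\kappa>0$, and that $\varepsilon$ is small enough. Then repeating the selection every $T$ time units makes all sufficiently small errors decay at rate $\kappa$ in each of these cases:*

*(a) $\varphi_t(K)\subset\operatorname{int}K$ for $t>0$, and $\delta'=\limsup_{T\to\infty}\max_K\delta_T$;*

*(b) unit 1 receives no input, its trajectory lies in $K$, and $\delta'=\lim_{T\to\infty}\delta_T(X_1(0))$ exists.*

*Proof.* By Theorem 3.3 and compactness, there are $T_0$ and $\bar g$ such that every trajectory segment of length $T_0$ in $K$ contains an interval on which (8) is available with $|g|\le\bar g$.

Take $T=S^2$ with a large integer $S\ge T_0$, and divide $[0,T]$ into $S$ blocks of length $S$. For $X\in K$, use one balancing pulse in each block and $g=g_0$ elsewhere. As in (9) and (10), there is a constant $C$, independent of $S$ and $X$, with

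$$\int_0^T|g-g_0|\le CS,\qquad\|\Phi^g_\nu(T)\|\le\exp\Big\{\frac Tn(\delta_T(X)-g_0\nu_*)+CS\Big\}.$$

Fix $S$ with $CS+\log8\le\varepsilon T$. Choose a Jordan basis of $\mathcal L$ whose off-diagonal entries are so small that, in the associated norm, the whole linearized error map obeys twice the last bound for every $X$. At the price of another factor $2$, the same waveform works for all points near $X$. Finitely many waveforms therefore suffice.

Now let $X=\bar X(0)$. Gronwall's inequality gives $X_i(t)-\varphi_tX=O(\|e(0)\|)$ on $[0,T]$. The time that $\varphi_tX$ spends within distance at most $\eta$ of $\Sigma$ is upper semicontinuous in $X$ and decreases to zero with $\eta$. By Dini's theorem it does so uniformly on $K$. Away from $\Sigma$, the derivative $D\mathbf F$ is uniformly continuous on bounded sets.

The remainder of the linearization thus has $L^1$ norm $o(\|e(0)\|)$, uniformly in $X$. For small $\varrho$ it costs at most a third factor $2$. This proves (11).

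In case (a), the compact set $\varphi_T(K)$ lies in $\operatorname{int}K$. So $\bar X(T)\in K$ when $\varrho$ is small, and (11) can be iterated. In case (b) we have $\bar X=X_1$. The product of the first $k$ factors in (11) is then $\exp\{kT((\delta'-g_0\nu_*)/n+\varepsilon)+o(k)\}$, so small initial errors stay below $\varrho$ and decay at the stated rate. Gronwall's inequality covers the times between samples. ∎

## 4. Application to memristive neurons and discussion

### 4.1. Hamiltonian windows of the memristive HR neuron

**Theorem 4.1 (Windows in every switching regime).** *Let $m\in[0,1]$ with $2m-1\ne-q$. Every trajectory of (2) with $|x(t)|\le4.5$ for all $t\ge0$ is bounded, spends zero time in $\Sigma$, and has Hamiltonian windows. Hence Theorems 3.4 and 3.6 apply to every compact forward-invariant set in $\{|x|\le4.5\}$.*

*Proof.* The last three equations of (2) show that the trajectory is bounded and that $|u|\le7$ for large $t$.

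*The voltage changes sign.* Let $\langle\cdot\rangle$ denote time averages along a sequence on which all the averages below converge. From (2),

$$\langle y\rangle=1-5\langle x^2\rangle,\qquad\langle\phi x\rangle=q\langle\phi^2\rangle\ge\langle x\rangle^2/q.$$

Averaging the voltage equation gives

$$\big\langle x\,(x^2+2x-0.261-0.174u^2)\big\rangle\ge1.8+140\langle x\rangle^2>30\,|\langle x\rangle|.$$

The expression in parentheses has modulus at most $30$ for large $t$. Therefore

$$\langle|x|\rangle>|\langle x\rangle|,\tag{12}$$

and $x$ takes both signs at arbitrarily late times.

*Zero time in $\Sigma$.* Let $\mathbf F_0$ be the polynomial field of the zone $|u|\le1$. Suppose that $u=1$ on a set of times of positive measure; the case $u=-1$ is the same. Differentiating repeatedly at nonisolated points of that set, we find a state at which $u-1$ and all its Lie derivatives along $\mathbf F_0$ vanish. By analyticity, the solution from that state has $u\equiv1$ and hence constant $x$. This contradicts (12).

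*A definite Hamiltonian.* In the variables $(y,u,\phi)$,

$$b=(1,\ 0.348xu,\ 0.7x),\qquad c=(-10x,\ 1,\ 1),\qquad\omega^2=x(9.3-0.348u).$$

So a definite Hamiltonian exists at all late times with $x>0$.

Choose a late interval on which $x>0$ and which ends at a zero of $x$, and shift that zero to $t=0$. We claim that $|u|\ne1$ just before $0$. If $m\ne\frac12$, then $|u(0)|=1$ implies $\dot u(0)\ne0$. If $m=\frac12$, then $\dot u=x>0$ whenever $|u|=1$ in the interval, so each level is crossed at most once.

Just before $0$, the trajectory therefore solves a polynomial system in which

$$\dot u=\alpha u+\gamma+x,\qquad(\alpha,\gamma)\in\{(2m-1,0),\ (-1,\pm2m)\}.$$

This solution extends analytically through $0$.

*Nondegeneracy.* Up to nonzero constants and a common positive factor, the components of $\beta$ and of $\chi$ are

$$(e^{-t},\ xue^{\alpha t},\ xe^{-qt})\qquad\text{and}\qquad(xe^{t},\ e^{-\alpha t},\ e^{qt}).$$

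By analyticity, a linear relation on a subinterval holds identically.

In a relation for $\beta$, the first coefficient vanishes because $x(0)=0$. Hence $u$ is a multiple of $e^{-(q+\alpha)t}$. The $u$-equation and $x(0)=0$ give $x=\gamma(e^{-(q+\alpha)t}-1)$. Since $x\not\equiv0$, we have $\gamma\ne0$, so

$$\alpha=-1,\qquad x=\gamma(e^{(1-q)t}-1).\tag{13}$$

A relation for $\chi$ must involve $x$, because $\alpha\ne-q$. It gives

$$x=C(e^{-(1+\alpha)t}-e^{-(1-q)t}),\qquad C\ne0.\tag{14}$$

In either case, $y,u,\phi$ are exponential polynomials, and the voltage equation extends to all real $t$. Suppose that $|x|\to\infty$ at one end of the time axis, with $y=O(x^2)$ and $\dot x,\phi=O(|x|)$. Dividing the voltage equation by $x^3$ then forces $0.174\,u^2/x^2\to1$. These growth conditions hold in each of the following cases, but the required limit does not:

- In (13), as $t\to+\infty$, we have $u/x\to1/(2-q)$.
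- In (14) with $\alpha>0$, as $t\to-\infty$, we have $u/x\to-1/(1+2\alpha)$.
- In (14) with $\alpha=-1$, as $t\to-\infty$, the ratio $|u/x|$ tends to $1/q$ or to $\infty$.

There remains (14) with $-1<\alpha\le0$. As $t\to+\infty$, we have $x,\dot x,\phi\to0$ and $y\to1$, while $u$ stays bounded. The voltage equation gives $0=1.8$.

No linear relation exists. Every compact interval sufficiently close to $0$ on its left is therefore a Hamiltonian window. ∎

### 4.2. Global synchronization of a drive–response pair

Let unit 1 drive unit 2, so that $\nu_*=1$. Write $(x,y,u,\phi)$ for the drive and $e=X_2-X_1$.

**Theorem 4.2 (Global synchronization at nearly optimal cost).** *Let $m$ be as in Theorem 4.1. Suppose that the drive satisfies $|x(t)|\le4.5$ for all $t\ge0$ and has a mean divergence $\delta$. For every $\kappa,\varepsilon>0$ and every initial state of the response with $e_x(0)\ne0$, there is a bounded gain, depending on both initial states, such that*

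$$|e(t)|=O(e^{-\kappa t}),\qquad\limsup_{t\to\infty}\frac1t\int_0^t|g|\le\max(0,\delta+4\kappa)+\varepsilon.$$

*Proof.* The voltage error obeys $\dot e_x=\Delta-ge_x$, where $\Delta$ is the difference of the two intrinsic voltage fields. At $e_x=0$ this difference equals

$$\Delta_0=e_y+x\big(0.174(2u+e_u)e_u+0.7e_\phi\big).$$

The gain $g=(\Delta-\dot e_x)/e_x$ realizes any smooth nonvanishing profile $e_x(t)$ with the given initial value. On a finite interval, $e_x$ can therefore approximate, boundedly and in $L^1$, any bounded profile of its current sign, with zero values allowed. It can also end arbitrarily close to zero. If $\Delta_0$ then has the opposite sign, setting $g=0$ makes $e_x$ cross zero.

Both crossings are possible.

- If $e_x>0$, hold $e_x=R$ for a time $R^{-3/2}$. As $R\to\infty$, we have $e_y\to-\infty$, while $e_u$ and $e_\phi$ change by $o(1)$. Hence $\Delta_0<0$.
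- If $e_x<0$, use the profile $e_x=-x^+$, for which $\dot e_y=-e_y+5(x^+)^2$. By (12), $\int^\infty e^t(x^+)^2dt=\infty$, so $e_y$ eventually becomes and stays positive. At a later zero of $x$, we have $\Delta_0=e_y>0$.

Thus either $e_u$ vanishes during these maneuvers, or we can arrange $e_xe_u<0$. In the latter case hold $|e_x|=5$. The memristive terms of the two neurons differ by at most $4$, so $|e_u|$ decreases at rate at least $1$ until it vanishes.

From a time with $e_u=0$, apply a large constant gain. As this gain tends to infinity, on any fixed interval $e_x$ tends to zero after an initial layer and $e_u$ tends to zero. The errors $e_y,e_\phi$ tend to their free decays, of rates $1$ and $q$. Hence, for every large time $t_1$, a bounded gain achieves $|e(t_1)|\le Ce^{-qt_1}$, with $C$ independent of $t_1$.

Finally apply Theorem 3.6 to the closure of the drive orbit, with $g_0=\max(0,\delta+4\kappa)+\varepsilon/2$ and tolerance $\varepsilon/16$. The mean divergence exists, so every product of consecutive factors in (11) starting at cycle $k$ is at most $e^{o(k)}$. Errors of size $\varrho e^{-o(k)}$ at time $kT$ are therefore admissible. For large $k$, the bound $Ce^{-qkT}$ is smaller than this. From then on, (11) gives the stated rate, and the finite initial phase does not affect the mean cost. ∎

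### 4.3. Further examples and the role of the hypotheses

*Rössler networks.* Consider $\dot x=-y-z$, $\dot y=x+a_0y$, $\dot z=b_0+z(x-c_0)$ with $a_0,b_0>0$, coupled through $x$. This is the standard example of an eigenratio barrier [2,3]. Here

$$\omega^2=1+z,\qquad\det(b,\dot b+D^{\mathsf T}b)=x-c_0-a_0,\qquad\det(c,\dot c-Dc)=b_0+a_0z.$$

Any interval with $z>0$ and $x\ne c_0+a_0$ is thus a Hamiltonian window. Theorem 3.4 applies to every compactly supported ergodic measure in $\{z>0\}$ other than an equilibrium. Modulation removes the barrier on every network with a spanning tree.

*The Hamiltonian hypothesis cannot be dropped.* Take the constant matrices

$$A_\pm=\begin{pmatrix}-3&\pm1\\1&1\end{pmatrix}$$

and a real mode. Both are nondegenerate and have $\delta=-2$. For $A_+$ there is no definite Hamiltonian. The positive quadrant is invariant for every gain, and $\dot e_2\ge e_2$ in it, so synchronization is impossible.

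*A definite Hamiltonian is not a stability certificate.* For $A_-$, the form $e_1^2+e_2^2$ is a definite Hamiltonian, and Theorem 3.4 gives $\mathcal C(1)=0$. Yet for every gain $g\ge0$ the cone $|e_1|\le e_2/2$ is invariant, and $\dot e_2\ge e_2/2$ in it. Changes of sign, or the second channel of Remark 3, are therefore necessary in general.

## 5. Summary and conclusions

We have identified what the Helmholtz splitting of the error field determines when a single coupling gain of either sign can be modulated.

*(i) The conservative part decides short-time shaping.* On a nondegenerate interval with $b\cdot c\ne0$, a definite Hamiltonian exists exactly when all network modes can be assigned independently, up to their determinants, on every subinterval.

*(ii) The dissipative part decides the cost.* Given one Hamiltonian window on the support of an ergodic measure, the linearized cost is $\max(0,\delta+n\kappa)/\nu_*$ along almost every trajectory, on any network with a spanning tree. When every trajectory has a window, sampled feedback gives local nonlinear synchronization at a cost arbitrarily close to the same expression. For networks with a leader, $\delta$ is the leader's mean divergence; on a trapping region, it is the worst-case mean divergence.

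*(iii) Memristive switching is no obstacle.* For the HR neuron of [8], windows exist along every trajectory with $|x|\le4.5$, for all $m\in[0,1]$ except $m=0.4975$. A drive–response pair synchronizes from every initial response state with a different voltage.

These results have definite limits. The voltage bound is a hypothesis that we have not proved for the numerically observed attractor. The nonlinear theorem for general networks is local, and its basin may shrink as the cost approaches the optimum. We prove nothing about the constant gain $0.62$ used in [8]. The least cost under a single nonnegative gain, and its dependence on noise and parameter mismatch, remain open.
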